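# An Exact Afriat Theorem for Socially Optimal Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst observes the mixed strategies of $n$ agents under varying concave budget constraints, and asks whether some concave increasing utilities make all of the observed play socially optimal. Snow and Krishnamurthy answer with one system of Afriat inequalities per agent. Their proof requires each agent's budgets to be nested, and without nesting their test is neither necessary nor sufficient. We give an exact test which needs no relation between the budgets and allows strategies with arbitrary supports. Its axiom replaces the cycles of GARP by irreducible Markov chains with at most $n$ successors per state. The number $n$ cannot be lowered. For piecewise linear constraints the test runs in time $|\mathcal D|^{O(n)}$. The problem is coNP-complete, and this exponent is optimal up to a constant factor under the Exponential Time Hypothesis. We also treat shared constraints, and obtain a formula and a finite-sample bound for the associated Pareto gap.

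## 1 Introduction

A designer who sees actions but not utilities can still ask whether the actions could have maximized social welfare. Snow and Krishnamurthy [15] base a method of mechanism design on this question. Their main theorem [15, Theorem 1] is a revealed preference test for social optimality, from which their loss function and algorithms are derived. This paper removes the restriction on budgets behind that theorem, finds the test that is exact without it, and determines what this test costs.

### 1.1 Main Result. An Exact Test of Order $n$

There are $n$ agents and $T$ observations.

**Meta-Assumption.** In each observation, each agent faces a concave increasing constraint and plays a mixed strategy. Constraints and strategies are observed. Utilities are unobserved, concave and increasing, and may depend on the actions of all agents.

**Meta-Theorem (Informal).**

i) *(Exact test.)* Consistency with social optimality is equivalent to an axiom on mixtures of at most $n$ observations, and to linear inequalities in $3T$ unknowns indexed by these mixtures (Theorem 1). With $q$ possibly shared constraints, $q$ replaces $n$ (Theorem 2).

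ii) *(Sharpness.)* Mixtures of $n-1$ observations do not suffice, even for linear constraints and pure strategies (Theorem 3).

iii) *(Complexity.)* For piecewise linear constraints, the problem is polynomial for fixed $n$ and coNP-complete in general. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(n)$ (Theorem 4).

iv) *(Pareto gap.)* The least tightening of the budgets that restores consistency has a max–min formula of order $n$, and can be estimated from samples (Theorem 5).

### 1.2 Motivation. Why Agents Cannot Be Tested Separately

The proof in [15] uses its Assumption 1(b) to conclude that each constraint function of an agent is constant on each of that agent's budget frontiers. This makes the budgets nested. We recover the equivalence of [15] in that case, and show that it then tests only whether budgets are exhausted (Corollary 1).

When budgets cross, two things change. An agent may appear to reverse a preference because the other agents have moved. Also, every action in the support of an optimal strategy is optimal, so expected expenditures discard information. Section 6 shows that each effect invalidates one direction of the agent-by-agent test.

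### 1.3 Context and Literature

*One constraint.* Afriat [1] and Varian [16] characterize utility maximization on linear budgets by the generalized axiom of revealed preference (GARP). Matzkin [12] and Forges and Minelli [9] treat nonlinear budgets, and obtain concave utilities when budgets have convex complements. Nishimura, Ok and Quah [13] allow general budgets and set-valued choices, without concavity.

*Convexity on general budgets.* The joint budget of several agents typically has a nonconvex complement. The closest results are therefore those of Cherchye, Demuynck and De Rock [5] and of Quah and Tang [14]. The former characterize quasi-concave rationalizability of single-valued choices, and obtain linear inequalities when budgets are finite unions of polyhedra. The latter characterize rationalizability by a convex, possibly discontinuous, preference. Their condition uses convex hulls of menus of any size, and is checked along a decreasing sequence of menus. Both works allow more general budgets than ours. For pure strategies and several *linear* budgets, Afriat inequalities with one multiplier per budget are known [8], [3, Proposition 1].

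To our knowledge, the axiom of bounded order, its sufficiency for concave rationalization of arbitrary mixed strategies, its sharpness and the complexity lower bounds are new.

*Tools.* We order observations in layers, as in classical proofs of Afriat's theorem and in [14]. Our layers resemble the end components of Markov decision processes [7]. Lemma 1 adapts the basic-solution argument of linear programming. Lemma 2 is an exact penalty result of the kind studied in [10]. All of these steps are proved below.

**Organization.** Section 2 fixes the model and Section 3 states the characterization. Section 4 gives the lower bounds, Section 5 treats the Pareto gap, and Section 6 contains two examples. The longer proofs are in the Appendix.

## 2 Social Optimality. Background and Preliminaries

Agent $i\in[n]$ chooses $x^i\in\mathbb R^k_+$. Joint actions lie in $\mathbb R^d$, where $d=nk$. Throughout, *increasing* means strictly increasing in every coordinate.

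**Assumption 1 (Constraints).** Each $g_t^i:\mathbb R^k\to\mathbb R$ is concave and increasing, and $\mathcal A_t^i=\{z\ge0:g_t^i(z)\le0\}$ is nonempty and bounded.

This is Assumption 1(a) of [15], together with the compactness used there. We do not impose Assumption 1(b) of [15].

The dataset $\mathcal D$ consists of the functions $g_t^i$ and of Borel probability measures $\mu_t^i$ on $\mathcal A_t^i$, for $t\in[T]$. Write $S_t^i$ for the support of $\mu_t^i$, and put
$$\mu_t=\otimes_i\mu_t^i,\qquad \mathcal A_t=\prod_i\mathcal A_t^i,\qquad S_t=\prod_iS_t^i .$$

**Definition 1 (Consistency).** $\mathcal D$ is *consistent with social optimality* if there are concave increasing $f^1,\dots,f^n:\mathbb R^d\to\mathbb R$ such that each $\mu_t$ maximizes $\sum_i\int f^i\,d\nu$ over product probability measures $\nu$ on $\mathcal A_t$.

Point masses are product measures, and $W=\sum_if^i$ is continuous. Consistency therefore means that some concave increasing $W:\mathbb R^d\to\mathbb R$ satisfies
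$$S_t\subseteq\arg\max_{\mathcal A_t}W\qquad\text{for all }t. \tag{1}$$
Given such a $W$, one takes $f^i=W/n$.

*Remark.* The statement of [15, Theorem 1] asks only that each $f^i$ be locally non-satiated, but its proof uses increasing utilities. Some such condition is needed. For $n\ge2$, nonzero linear utilities with sum zero would make every dataset optimal.

The test of [15] asks for numbers $u_t^i$ and $\lambda_t^i>0$ such that
$$u_s^i-u_t^i\le\lambda_t^i\int g_t^i\,d\mu_s^i\qquad\text{for all }s,t,i. \tag{2}$$

## 3 Identifying Social Optimality: Revealed Preference over Mixtures

### 3.1 The Axiom of Order $m$

Let $\Delta$ be the set of probability vectors on $[T]$, with vertices $e_s$. Let $\Delta_J$ be the face of vectors supported in $J$. A vector is *$m$-sparse* if it has at most $m$ nonzero entries. For $\theta\in\Delta$, define
$$a_t^i(\theta)=\min\Big\{g_t^i\Big(\sum_s\theta_sz_s\Big):z_s\in S_s^i\text{ for all }s\Big\}. \tag{3}$$
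This is the lowest net cost, under constraint $t$, of a $\theta$-mixture of agent $i$'s observed actions. Call $\theta$ *affordable at $t$* if $a_t^i(\theta)\le0$ for all $i$. Call it *slack at $t$* if, in addition, one of these inequalities is strict.

**Definition 2 (GARP($m$)).** A *violation of order $m$* consists of a nonempty $J\subseteq[T]$ and $m$-sparse vectors $\theta^t\in\Delta_J$, $t\in J$, such that:

i) the stochastic matrix $(\theta^t_s)_{t,s\in J}$ is irreducible;

ii) each $\theta^t$ is affordable at $t$, and at least one is slack.

The dataset satisfies GARP($m$) if it has no violation of order $m$.

An irreducible stochastic matrix with one nonzero entry per row is a cycle. Hence GARP(1) is the usual ban on revealed preference cycles with a strict step.

### 3.2 Main Result I. Characterization of Consistent Datasets

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

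i) *$\mathcal D$ is consistent with social optimality.*

ii) *$\mathcal D$ satisfies GARP($n$).*

iii) *There are $u_t\in\mathbb R$, $\lambda_t>0$ and $\kappa_t\ge0$ such that, for all $t$ and all $n$-sparse $\theta\in\Delta$,*
$$\theta\cdot u-u_t\le\lambda_t\sum_ia_t^i(\theta)+\kappa_t\max_ia_t^i(\theta). \tag{4}$$

iv) *Some continuous, increasing, quasi-concave $W:\mathbb R^d\to\mathbb R$ satisfies (1).*

*In this case GARP($m$) holds for every $m$, and the utilities can be chosen so that every $\mu_t$ is also a Nash equilibrium.*

*Proof.* See Appendices A.1 and A.2. ∎

*Remarks:*

i) *Order of the test.* The order $n$ does not depend on $k$, on $T$, or on the sizes of the supports. For one agent playing pure strategies, (4) is the system of [9].

ii) *Finiteness.* The axiom depends on finitely many facts. For each $t$ and each set $E$ of at most $n$ observations, one needs to know whether some vector with support $E$ is affordable at $t$, and whether some such vector is slack.

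iii) *Concave constraints are needed.* Suppose one agent chooses $(1,0)$ from the nonnegative part of the unit disc. There is no violation of any order. Yet every concave increasing $W$ on $\mathbb R^2$ is larger at $(\sqrt{1-\epsilon^2},\epsilon)$ for small $\epsilon>0$, since the gain is of order $\epsilon$ and the loss is $O(\epsilon^2)$.

### 3.3 Recovering the Agent-by-Agent Test

Call $\{z\ge0:g_s^i(z)=0\}$ the *frontier* of $\mathcal A_s^i$. The hypothesis below is the property invoked in the proof of [15, Theorem 1].

**Corollary 1.** *Suppose $g_t^i$ is constant on the frontier of $\mathcal A_s^i$ for all $s,t,i$. Then consistency is equivalent to feasibility of (2). Both hold if and only if every $\mu_t^i$ is supported on its frontier.*

*Proof.* Consistency forces the support condition, since otherwise $J=\{t\}$ gives a violation. So does (2), on taking $s=t$.

Conversely, assume the support condition and fix $i$. By the intermediate value theorem, $g_t^i(\tau_t\mathbf 1)=0$ for some $\tau_t\ge0$. On $S_s^i$, the function $g_t^i$ equals the constant $g_t^i(\tau_s\mathbf 1)$, which has the sign of $\tau_s-\tau_t$. Thus agent $i$'s data alone satisfy GARP(1). Theorem 1 for one agent gives (2), and also a concave increasing $W^i$ on $\mathbb R^k$ satisfying (1) for that agent. Then $W(x)=\sum_iW^i(x^i)$ satisfies (1). ∎

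### 3.4 Shared Constraints and Correlated Strategies

Constraints may involve several agents, as in the river pollution game studied in [15]. Suppose that
$$\mathcal A_t=\{x\in\mathbb R^d_+:h_t^j(x)\le0\text{ for all }j\in[q]\}$$
is bounded. Let $Q_i\subseteq[q]$ be the nonempty set of constraints involving agent $i$, with $\bigcup_iQ_i=[q]$. Each $h_t^j:\mathbb R^d\to\mathbb R$ is concave, increasing in $x^i$ when $j\in Q_i$, and independent of $x^i$ otherwise. We observe $x_t\in\mathcal A_t$, and set
$$S_t=\{x_t\},\qquad a_t^i(\theta)=\max_{j\in Q_i}h_t^j\Big(\sum_s\theta_sx_s\Big).$$
Consistency again means that (1) holds for some concave increasing $W$.

**Theorem 2.** *In this model, statements i)–iv) of Theorem 1 are equivalent, with GARP($q$) in ii) and $q$-sparse vectors in iii).*

*Proof.* See Appendices A.1 and A.2. ∎

Correlated strategies with finite support are covered by listing each support point as a separate observation.

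## 4 The Cost of an Exact Test

We return to the model of Section 2.

### 4.1 The Order Cannot Be Lowered

**Theorem 3.** *For every $n\ge2$ there is an inconsistent dataset, with $k=2$, linear constraints and pure strategies, that satisfies GARP($n-1$). It also satisfies (1) for a continuous increasing $W$.*

*Proof.* See Appendix A.3. ∎

In particular, finite data can refute concavity once there are two agents, in contrast to the first remark after [15, Theorem 1].

### 4.2 Main Result II. Computational Complexity

Suppose $g_t^i=\min_{j\in[p]}\ell_{tj}^i$, where the $\ell_{tj}^i$ are rational affine functions with positive slopes. Suppose also that each $S_t^i$ is a finite list of rational points. Let $|\mathcal D|$ be the input length, and put $c_{tjs}^i=\min_{z\in S_s^i}\ell_{tj}^i(z)$.

**Theorem 4.**

i) *$\mathcal D$ is consistent if and only if there are $u_t\in\mathbb R$ and $\lambda_{t\mathbf j}^i\ge1$ with*
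$$u_s-u_t\le\sum_i\lambda_{t\mathbf j}^i\,c^i_{tj_is}\qquad\text{for all }s,t\in[T],\ \mathbf j\in[p]^n. \tag{5}$$
*Hence consistency is decidable in time $|\mathcal D|^{O(n)}$, and in polynomial time if $p=1$.*

ii) *Deciding consistency is coNP-complete, even for pure strategies and $k=p=2$.*

iii) *Deciding inconsistency is W[1]-hard with parameter $n$. Under ETH, it cannot be done in time $F(n)|\mathcal D|^{o(n)}$ for any computable $F$.*

*Proof.* See Appendix A.4. ∎

Part i) is the mixed-strategy counterpart of the linear tests in [3, 5, 8]. We include it as the upper bound that iii) matches. By ii), unless P = NP, no linear program constructible in polynomial time can replace (2) as an exact test.

## 5 Pareto Gap and Finite-Sample Estimation

For $r\ge0$, let $\mathcal A_t(r)=\{x\ge0:g_t^i(x^i)\le-r\text{ for all }i\}$. In the spirit of Afriat's efficiency index [2] and the Pareto gap of [15], define $L(\mathcal D)$ as the infimum of those $r\ge0$ for which some concave increasing $W$ satisfies
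$$W(x)\ge W(y)\qquad\text{for all }t,\ x\in S_t,\ y\in\mathcal A_t(r). \tag{6}$$
Consistent datasets have $L=0$. As with Afriat's index, the infimum need not be attained, so $L=0$ does not imply consistency. Put
$$v(t,J)=\max\{-\max_ia_t^i(\theta):\theta\in\Delta_J\text{ is }n\text{-sparse}\}.$$

**Theorem 5.** *Under Assumption 1:*

i) *$L(\mathcal D)=\max_{\emptyset\ne J\subseteq[T]}\min_{t\in J}v(t,J)$. The maximum is attained at one of the $T$ sets obtained from $J=[T]$ by repeatedly deleting a minimizer of $v(\cdot,J)$.*

ii) *Suppose each $g_t^i$ is $\Lambda$-Lipschitz on the convex hull of $\bigcup_sS_s^i$. Suppose each $\mu_t^i$ gives mass at least $\eta$ to every $\epsilon$-ball centered in $S_t^i$. Form $\hat{\mathcal D}$ by replacing each $\mu_t^i$ with the empirical measure of $N$ i.i.d. samples. Then $L(\hat{\mathcal D})\le L(\mathcal D)$ almost surely, and*
$$\mathbb P\big(L(\hat{\mathcal D})<L(\mathcal D)-\Lambda\epsilon\big)\le n^2Te^{-N\eta}.$$

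*Proof.* See Appendix A.5. ∎

## 6 Examples

Both examples have linear constraints, so they satisfy Assumption 1 of [15] as printed. Their budgets are not nested.

### 6.1 Example 1: Consistent Data That Fail (2)

Let $n=k=T=2$. Both agents play $(1,0)$ at $t=1$ and $(0,1)$ at $t=2$, under
$$g_1^1=2z_1+z_2-2,\quad g_2^1=z_1+2z_2-2,\quad g_1^2=z_1+2z_2-1,\quad g_2^2=2z_1+z_2-1.$$
Since $g_1^1(0,1)=g_2^1(1,0)=-1$, system (2) is infeasible. However, $W(x)=\min_t[g_t^1(x^1)+g_t^2(x^2)]$ is concave and increasing. It is nonpositive on both joint budgets and vanishes at both observed profiles, so (1) holds.

### 6.2 Example 2: Inconsistent Data That Pass (2)

Let $n=1$, $g_1=2z_1+z_2-3$ and $g_2=z_1+2z_2-3$. Let $\mu_t$ be uniform on its frontier. Then $\int g_1\,d\mu_2=\int g_2\,d\mu_1=3/4$, so (2) holds with $u=0$. But $a_1(e_2)=a_2(e_1)=-3/2$, which violates GARP(1).

## 7 Conclusion

We have characterized socially optimal mixed play under arbitrary concave increasing constraints. The test compares each observation with mixtures of $n$ observations. Neither this order nor, under ETH, the linear growth of the exponent in its running time can be improved. The results concern the test and the evaluation of its gap. We make no claim about the convergence of the mechanism updates in [15].

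## Appendix A. Proofs

### A.1 An Afriat Lemma on the Simplex

In this subsection, $b_t^j:\Delta\to\mathbb R$, $j\in[q]$, are arbitrary continuous concave functions. The sets $Q_1,\dots,Q_n$ are nonempty and cover $[q]$, and
$$a_t^i=\max_{j\in Q_i}b_t^j. \tag{7}$$
Affordability, slackness and GARP($m$) are defined from these functions as in Section 3.1. Write $\theta(E)=\sum_{s\in E}\theta_s$.

For the first two lemmas, fix $t$ and omit it from the notation. Fix also a nonempty set $J$ and an affine function $\rho$. Call $\theta\in\Delta_J$ *good* if either it is not affordable, or $\rho(\theta)=0$ and $a^i(\theta)=0$ for all $i$.

**Lemma 1.** *If every $q$-sparse point of $\Delta_J$ is good, then every point of $\Delta_J$ is good.*

*Proof.* We induct on the size of the support. Let $\theta$ be affordable, with support $E$ of size greater than $q$. The space $V=\{w\in\mathbb R^E:\sum_sw_s=0\}$ has dimension at least $q$. Since $\theta$ is in the relative interior of $\Delta_E$, there are linear forms $\ell^j$ on $V$ with
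$$b^j(\theta+w)\le b^j(\theta)+\ell^j(w)\qquad\text{whenever }\theta+w\in\Delta_E.$$

Suppose $\ell=(\ell^1,\dots,\ell^q):V\to\mathbb R^q$ is injective. Then it is onto, so $\ell(w)=-\mathbf 1$ for some $w$. Follow the direction $w$ from $\theta$ to the relative boundary of $\Delta_E$. We reach a point of smaller support at which every $b^j$ is negative. This point is not good, contrary to the induction hypothesis.

Hence $\ell(w)=0$ for some $w\ne0$. The line through $\theta$ in direction $w$ meets $\Delta_E$ in a segment whose endpoints $\theta^\pm$ have smaller support. They satisfy $b^j(\theta^\pm)\le b^j(\theta)\le0$ for all $j$. So they are affordable, and by induction they are good. Thus $0=a^i(\theta^+)\le a^i(\theta)\le0$ for all $i$. Also $\rho(\theta)=0$, because $\rho$ is affine and $\rho(\theta^\pm)=0$. ∎

**Lemma 2.** *If every point of a polytope $P\subseteq\Delta_J$ is good, then for all sufficiently large $C$,*
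$$\sum_ia^i+C\max_ia^i\ge\rho\qquad\text{on }P. \tag{8}$$

*Proof.* Put $M=\max_ia^i=\max_jb^j$. Goodness gives $M\ge0$ on $P$, so a valid $C$ may always be increased. By compactness, it suffices to find a valid $C\ge0$ near each $z\in P$. We induct on $\dim P$. If $M(z)>0$, continuity gives such a $C$.

Otherwise $z$ is affordable, so $\rho(z)=0$ and $a^i(z)=0$ for all $i$. In particular (8) holds at $z$, which settles dimension zero.

Let $Z=\{j:b^j(z)=0\}$. Every $Q_i$ meets $Z$, and $b^j(z)<0$ for $j\notin Z$. Let $P'$ be the intersection of $P$ with a closed cube centered at $z$. Take the cube so small that $b^j>b^{j'}$ on $P'$ whenever $j\in Z$ and $j'\notin Z$. On $P'$, the maxima defining the $a^i$ and $M$ are then attained in $Z$.

The relative boundary of $P'$ is a finite union of polytopes of dimension less than $\dim P$. By induction, (8) holds there for some $C\ge0$. Any $\theta\in P'\setminus\{z\}$ lies on a segment $[z,y]$ with $y$ in this boundary. Choose $j_i\in Q_i\cap Z$ and $j_0\in Z$ with $b^{j_i}(y)=a^i(y)$ and $b^{j_0}(y)=M(y)$. The function
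$$\sum_ib^{j_i}+Cb^{j_0}-\rho$$
is concave, zero at $z$, and nonnegative at $y$. It is therefore nonnegative at $\theta$. Since it is at most $\sum_ia^i+CM-\rho$, inequality (8) holds at $\theta$. ∎

**Lemma 3.** *If (4) has a solution for the $m$-sparse vectors, then GARP($m$) holds. If GARP($q$) holds, then (4) has a solution valid for all $\theta\in\Delta$.*

*Proof.* Suppose there is a violation of order $m$. Its matrix has a strictly positive stationary distribution $\pi$, and
$$\sum_{t\in J}\pi_t(\theta^t\cdot u-u_t)=0. \tag{9}$$
By (4), every term is nonpositive and one is negative. This contradiction proves the first claim. Now assume GARP($q$).

*Step 1: a bottom layer.* We show that each nonempty $J$ has a nonempty subset $I$ with the following property. If $t\in I$ and $\theta\in\Delta_J$ is $q$-sparse and affordable at $t$, then $\theta$ is supported in $I$ and is not slack at $t$.

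Draw an arc $t\to s$ on $J$ whenever some $q$-sparse $\theta\in\Delta_J$, affordable at $t$, has $\theta_s>0$. Let $I$ be a strongly connected component that no arc leaves. The support property is immediate.

Suppose some such vector $\theta^{t_0}$ is slack at $t_0\in I$. For every other $t\in I$, choose a vector $\theta^t$ witnessing the first arc of a shortest path from $t$ to $t_0$. These vectors define a Markov chain on $I$ in which every state leads to $t_0$. The states reachable from $t_0$ form a closed irreducible class containing $t_0$. This is a violation of order $q$, a contradiction.

*Step 2: a bound on each layer.* Put $J_1=[T]$. Let $I_l\subseteq J_l$ be given by Step 1, and set $J_{l+1}=J_l\setminus I_l$, until nothing remains. Apply Lemmas 1 and 2 on $\Delta_{J_l}$ with $\rho(\theta)=\theta(J_{l+1})$. There is a single $C\ge0$ such that $F_t=\sum_ia_t^i+C\max_ia_t^i$ satisfies
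$$F_t(\theta)\ge\theta(J_{l+1})\qquad\text{for all }l,\ t\in I_l,\ \theta\in\Delta_{J_l}. \tag{10}$$

*Step 3: extension to $\Delta$.* Let $D=(n+C)\max_{t,j,\theta}|b_t^j(\theta)|$. Each $F_t$ is a maximum of concave functions of the form $\sum_ib_t^{j_i}+Cb_t^{j_0}$, all of which are at least $-D$. Fix $t\in I_l$ and $\theta\in\Delta$, and put $\beta=1-\theta(J_l)$. We claim that
$$F_t(\theta)\ge\theta(J_{l+1})-D\beta. \tag{11}$$
This is clear if $\beta\in\{0,1\}$. Otherwise write $\theta=(1-\beta)\theta'+\beta\theta''$, with $\theta'\in\Delta_{J_l}$ and $\theta''$ supported outside $J_l$. Apply concavity to the function attaining the maximum at $\theta'$. This gives $F_t(\theta)\ge(1-\beta)F_t(\theta')-D\beta$, and (10) yields (11).

*Step 4: the Afriat numbers.* For $t\in I_l$, set
$$\lambda_t=(1+D)^{-l},\qquad u_t=-\lambda_t,\qquad\kappa_t=C\lambda_t.$$
Then $u_s-u_t$ is at most $\lambda_t$ for $s\in J_{l+1}$, is zero for $s\in I_l$, and is at most $-D\lambda_t$ for $s\notin J_l$. By (11),
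$$\theta\cdot u-u_t\le\lambda_t\big(\theta(J_{l+1})-D\beta\big)\le\lambda_tF_t(\theta),$$
which is (4). ∎

### A.2 Proof of Theorems 1 and 2

For Theorem 1, put $q=n$, $Q_i=\{i\}$, $b_t^i=a_t^i$ and $G_t^i(x)=g_t^i(x^i)$. The function (3) is a minimum of concave functions of $\theta$, so it is concave. It is continuous because the supports are compact.

For Theorem 2, put $b_t^j(\theta)=h_t^j(\sum_s\theta_sx_s)$ and $G_t^i=\max_{j\in Q_i}h_t^j$.

In both cases (7) holds, $\mathcal A_t=\{x\ge0:G_t^i(x)\le0\text{ for all }i\}$, and we have three further properties.

- **(P1)** $a_t^i(\theta)\le G_t^i(\sum_s\theta_sx_s)$ whenever $x_s\in\operatorname{conv}S_s$ for all $s$.
- **(P2)** Given $t$ and $\theta$, some choice of $x_s\in S_s$ gives equality in (P1) for all $i$ at once.
- **(P3)** If $y\in\mathcal A_t$ and $G_t^i(y)<0$, a small increase of a coordinate of $y^i$ stays in $\mathcal A_t$.

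For Theorem 1, (P1) holds because $\sum_s\theta_s\operatorname{conv}S_s^i=\operatorname{conv}\sum_s\theta_sS_s^i$, and a concave function has the same minimum on a compact set as on its convex hull. Property (P2) holds because $S_s$ is a product. For Theorem 2 both are trivial. Property (P3) follows from continuity in both cases.

For $r\ge0$, write $\mathcal A_t(r)=\{x\ge0:G_t^i(x)\le-r\text{ for all }i\}$.

**Lemma 4.** *Let $r\ge0$. Suppose (4) holds on all of $\Delta$ with $a_t^i+r$ in place of $a_t^i$. Then some concave increasing $W$ satisfies $W\ge u_t$ on $S_t$ and $W\le u_t$ on $\mathcal A_t(r)$, for every $t$.*

*Proof.* Choose $R>0$ such that $X=[0,R]^d$ contains every $\mathcal A_t$. Put
$$\Phi_t=\lambda_t\sum_i(G_t^i+r)+\kappa_t\max_i(G_t^i+r).$$
A concave function $g:\mathbb R^d\to\mathbb R$ is Lipschitz on $X$. If it is strictly increasing along a coordinate vector $e$, then for $x\in X$ and $0<\tau\le R$,
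$$\frac{g(x+\tau e)-g(x)}{\tau}\ge\min_{y\in X}\frac{g(y+Re)-g(y)}{R}>0.$$
So $G_t^i$ has slopes bounded away from zero in agent $i$'s coordinates, and it is nondecreasing in the others. Hence all coordinate difference quotients of all $\Phi_t$ in $X$ lie in some interval $[c_0,c_1]$ with $c_0>0$. Changing one coordinate at a time gives, for $x,y\in X$,
$$\Phi_t(x)-\Phi_t(y)\ge\psi(x-y),\qquad\text{where }\psi(z)=\sum_{l=1}^d\min(c_0z_l,c_1z_l). \tag{12}$$

Let $\mathcal K$ be the compact convex set $\operatorname{conv}\bigcup_s(S_s\times\{u_s\})$, and define
$$W(x)=\max_{(y,w)\in\mathcal K}\big[w+\psi(x-y)\big],\qquad x\in\mathbb R^d.$$
The bracket is jointly concave in $(x,y,w)$, so $W$ is concave. It is increasing because $\psi$ is. Taking $(y,w)=(x,u_t)$ shows that $W\ge u_t$ on $S_t$.

Every $(y,w)\in\mathcal K$ has the form $y=\sum_s\theta_sx_s$, $w=\theta\cdot u$, with $\theta\in\Delta$ and $x_s\in\operatorname{conv}S_s$. The hypothesis and (P1) give $w\le u_t+\Phi_t(y)$. By (12), $W\le u_t+\Phi_t$ on $X$. Finally, $\Phi_t\le0$ on $\mathcal A_t(r)$. ∎

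We now prove both theorems. Lemma 3 gives ii) ⇔ iii). Lemmas 3 and 4, with $r=0$, give ii) ⇒ i). The implication i) ⇒ iv) is immediate. It remains to show that iv) excludes violations of every order.

Let $W$ be as in iv), and put $u_t=\max_{\mathcal A_t}W$. Suppose $(J,(\theta^t))$ is a violation, and let $\underline u=\min_{t\in J}u_t$. By (P2), for each $t\in J$ there is a point
$$y_t=\sum_{s\in J}\theta_s^tx_{ts}\in\mathcal A_t,\qquad x_{ts}\in S_s,$$
with $G_t^i(y_t)=a_t^i(\theta^t)$ for all $i$. Quasi-concavity gives $W(y_t)\ge\underline u$.

Suppose $u_t=\underline u$, $\theta_s^t>0$ and $u_s>\underline u$. By continuity, $W(x_{ts}-\epsilon\mathbf 1)\ge\underline u$ for some $\epsilon>0$. Then
$$W(y_t)>W(y_t-\theta_s^t\epsilon\mathbf 1)\ge\underline u=u_t,$$
which is impossible. By irreducibility, $u_t=\underline u$ for all $t\in J$. So every $y_t$ maximizes $W$ on $\mathcal A_t$. When $\theta^t$ is slack, this contradicts (P3), since $W$ is increasing.

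For the Nash assertion of Theorem 1, take $f^i=W/n$ with $W$ from Lemma 4. No deviation can raise the expectation of $W$ above its maximum on $\mathcal A_t$. ∎

### A.3 Proof of Theorem 3

Index the observations by $0,1,\dots,n$. For every agent $i$, let
$$x_0^i=(n,0),\qquad g_0^i(z)=z_1+z_2-n.$$
For $s\in[n]$, let $x_s^s=(0,1)$, let $x_s^i=(0,n+1)$ for $i\ne s$, and let $g_s^i(z)=(1,n+1)\cdot(z-x_s^i)$. Then no $e_t$ is slack at $t$. Direct computation gives, for $s\in[n]$,
$$a_0^i(\theta)=1-\theta_0-n\theta_i,\qquad a_s^i(e_0)<0,\qquad a_s^s(\theta)=n(n+1)(1-\theta_s)\ \text{ if }\theta_0=0.$$
Taking $\theta^0$ uniform on $[n]$ and $\theta^s=e_0$ gives a violation. So the dataset is inconsistent.

Suppose there were a violation of order $n-1$. By the first formula, the only $(n-1)$-sparse vector affordable at $0$ is $e_0$. If $0\in J$, irreducibility therefore forces $J=\{0\}$. If $0\notin J$, the third formula forces $\theta^s=e_s$ for all $s\in J$. In neither case is any vector slack, so GARP($n-1$) holds.

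For the last claim, let $H_t(x)=\sum_ig_t^i(x^i)+\max_ig_t^i(x^i)$. For distinct $s,s'\in[n]$, we have $H_0(x_s)=1$ and $H_s(x_{s'})>0$. Choose $\epsilon>0$ with $1+\epsilon H_s(x_0)\ge0$ for all $s\in[n]$. Then
$$W=\min\{H_0,\,1+\epsilon H_1,\dots,1+\epsilon H_n\}$$
is continuous and increasing. It satisfies $W\le0=W(x_0)$ on $\mathcal A_0$, and $W\le1=W(x_s)$ on $\mathcal A_s$. ∎

### A.4 Proof of Theorem 4

*Part i).* Exchanging minima in (3) gives
$$a_t^i(\theta)=\min_{j\in[p]}\sum_s\theta_sc_{tjs}^i. \tag{13}$$
Suppose $\mathcal D$ is consistent. By Theorem 1 and Lemma 3, (4) has a solution on all of $\Delta$. Fix $t$ and $\mathbf j$, and write $c^i(\theta)=\sum_s\theta_sc^i_{tj_is}\ge a_t^i(\theta)$. Then
$$\min_{\theta\in\Delta}\max_i\Big[\lambda_t\sum_{i'}c^{i'}(\theta)+\kappa_tc^i(\theta)-\theta\cdot u+u_t\Big]\ge0.$$
The minimax theorem gives a probability vector $\omega$ on $[n]$ such that (5) holds with $\lambda_{t\mathbf j}^i=\lambda_t+\kappa_t\omega_i>0$. A common rescaling of all unknowns makes these multipliers at least $1$.

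Conversely, assume (5), and let $\theta$ be affordable at $t$. Choose $\mathbf j$ attaining the minima in (13), and average (5) with weights $\theta_s$. This gives $\theta\cdot u-u_t\le0$, with strict inequality if $\theta$ is slack. By (9), there is no violation.

*Membership in coNP.* A certificate of inconsistency lists $J$, the support of each $\theta^t$, a tuple $\mathbf j$ for each $t\in J$, and one pair $(t,i)$ whose inequality is to be strict. Irreducibility depends only on the supports. By (13), the existence of each $\theta^t$ is a system of weak and strict linear inequalities. Both can be checked in polynomial time.

The lower bounds use the following construction.

**Lemma 5.** *Let $k\ge2$, and let $\gamma_{ij}$, for $i\in[K]$ and $j\in[k]$, be rational linear forms on $\mathbb R^M$. One can build in polynomial time a pure-strategy dataset, with $K+1$ agents, action dimension $k$ and $p=k$, that is inconsistent if and only if some probability vector $\theta$ on $[M]$ satisfies*
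$$\min_j\gamma_{ij}(\theta)\le0\qquad\text{for all }i\in[K]. \tag{14}$$

*Proof.* Scale the forms so that their coefficients lie in $[-1,1]$. The observations are $0,1,\dots,M$. Below, $s$ and $s'$ range over $[M]$.

Put $B=3(k+1)$. For $i\in[K]$, let $w_s^i=(\gamma_{ij}(e_s))_{j\in[k]}$, and define
$$x_0^i=(B,0,\dots,0),\qquad g_0^i(z)=\min_jz_j+\mathbf 1\cdot z-B,$$
$$x_s^i=w_s^i+\Big(3-\frac{\mathbf 1\cdot w_s^i}{k+1}\Big)\mathbf 1,\qquad g_s^i(z)=(1,B,\dots,B)\cdot(z-x_s^i).$$
All coordinates of $x_s^i$ are at least $1$, so $g_s^i(x_0^i)<0$. Also $(x_s^i)_j+\mathbf 1\cdot x_s^i-B=(w_s^i)_j$. Hence
$$a_0^i(\theta)=\min_j\gamma_{ij}(\theta)\qquad\text{for }\theta\in\Delta_{[M]}.$$

For the remaining agent, denoted $*$, put $H=(M+1)^2$ and define
$$x_0^*=(M+1,0,\dots,0),\qquad g_0^*(z)=z_1+\frac{z_2+\dots+z_k}{2H}-(M+1),$$
$$x_s^*=(M-s,\,H+s^2,\,0,\dots,0),\qquad g_s^*(z)=(2s,1,\dots,1)\cdot(z-x_s^*).$$
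Then
$$g_0^*(x_s^*)<0,\qquad g_s^*(x_0^*)=s^2+2s-H<0,\qquad g_s^*(x_{s'}^*)=(s-s')^2.$$
Every agent exhausts every budget, so no $e_t$ is slack at $t$. The vector $e_0$ is slack at every $s\in[M]$.

If $\theta$ satisfies (14), it is affordable at $0$. Taking $J=\{0\}\cup\operatorname{supp}\theta$, $\theta^0=\theta$ and $\theta^s=e_0$ gives a violation. By Theorem 1, the dataset is inconsistent.

Conversely, an inconsistent dataset has a violation. If $0\notin J$, agent $*$ forces $\theta^s=e_s$ for all $s\in J$, and nothing is slack. Nothing is slack when $J=\{0\}$ either. So $0\in J$ and $|J|\ge2$. Irreducibility gives $\theta^0=(1-\tau)e_0+\tau\theta$, with $\tau>0$ and $\theta\in\Delta_{[M]}$. Since $a_0^i$ is concave and $a_0^i(e_0)=0$, we get $0\ge a_0^i(\theta^0)\ge\tau a_0^i(\theta)$. This is (14). ∎

*Part ii).* We reduce from Independent Set. Take a graph on $[M]$ and a target size $\nu\ge1$. Apply Lemma 5 with $k=2$ to the following pairs of forms:

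- for each edge $\{v,w\}$, the pair $(\theta_v,\theta_w)$;
- for each vertex $v$, two copies of $\theta_v-\nu^{-1}\sum_w\theta_w$.

Then (14) says that $\theta$ has independent support and entries at most $1/\nu$. Such a $\theta$ exists exactly when the graph has an independent set of size $\nu$. Hence deciding inconsistency is NP-hard.

*Part iii).* In Multicolored Independent Set, the vertex set $[M]$ of a graph is split into classes $V_1,\dots,V_K$. One seeks an independent set with one vertex in each class. This problem is W[1]-hard with parameter $K$, and under ETH it has no $F(K)M^{o(K)}$ algorithm for computable $F$ [4], [6, Chapters 13–14]. By duplicating vertices, we may assume that all classes have the same size $k\ge2$.

For $v\in V_i$, put
$$\gamma_{iv}(\theta)=\frac1K\sum_w\theta_w-\theta_v+\sum_{w\text{ adjacent to }v}\theta_w.$$
The uniform distribution on a multicolored independent set satisfies (14). Conversely, suppose $\gamma_{iv_i}(\theta)\le0$ with $v_i\in V_i$ for each $i$. Then each $\theta_{v_i}$ is at least $1/K$, so each equals $1/K$. It follows that no neighbor of any $v_i$ has positive mass, and so the $v_i$ are independent. Lemma 5 produces a dataset with $n=K+1$ and size polynomial in $M$. Both lower bounds follow. ∎

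### A.5 Proof of Theorem 5

*Part i).* Denote the max–min by $L'$. It is nonnegative, since $v(t,\{t\})\ge0$.

Let $r>L'$. A violation of order $n$ on $J$ for the functions $a_t^i+r$ would give $v(t,J)\ge r$ for all $t\in J$, which is impossible. Lemmas 3 and 4 therefore give a $W$ satisfying (6). Thus $L\le L'$.

Let $0\le r<L'$, and suppose a concave increasing $W$ satisfies (6). Let $J^*$ attain $L'$. Choose $t\in J^*$ minimizing $\min_{S_t}W$, and call this value $\underline u$. By (P2), some convex combination $y$ of points of $\bigcup_{s\in J^*}S_s$ has $g_t^i(y^i)\le-L'$ for all $i$. Concavity gives $W(y)\ge\underline u$. For small $\delta>0$, we have $y+\delta\mathbf 1\in\mathcal A_t(r)$ and $W(y+\delta\mathbf 1)>\underline u$. This contradicts (6), so $L=L'$.

The deletion rule is justified by the smallest-last argument of [11]. Let $t$ be the first element of $J^*$ to be deleted, and let $J\supseteq J^*$ be the set at that moment. Since $v(t,\cdot)$ is monotone,
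$$\min_{s\in J}v(s,J)=v(t,J)\ge v(t,J^*)\ge L'.$$

*Part ii).* Almost surely, the empirical supports lie inside the true supports. Then (3) can only increase, and part i) gives $L(\hat{\mathcal D})\le L(\mathcal D)$.

For each $t\in J^*$, fix an $n$-sparse $\theta^t$ attaining $v(t,J^*)$. For each agent $i$, fix the at most $n$ support points that carry positive weight in a minimizer of (3) at $\theta^t$. This selects at most $n^2T$ points in all.

A given point has no sample of the corresponding measure within distance $\epsilon$ with probability at most $(1-\eta)^N\le e^{-N\eta}$. Outside the union of these events, replace each point by a nearby sample. Each mixture moves by at most $\epsilon$, so each $a_t^i(\theta^t)$ rises by at most $\Lambda\epsilon$. Part i) then gives $L(\hat{\mathcal D})\ge L(\mathcal D)-\Lambda\epsilon$. ∎
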